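# The exact worst-case average number of mistakes in sequential risk-averse scenario decision-making

Claude

*Autonomous unpublished manuscript*

***Abstract*— In risk-averse scenario decision-making, a solution is computed from $N$ independent and identically distributed scenarios and is applied only if its complexity does not exceed a threshold $k<N$. Garatti, Carè and Campi bounded the average number of mistakes of this scheme for non-degenerate convex problems, and showed that the natural guess $k/(N+1)$ is not a valid bound. We determine the worst case exactly, for all $N$ and $k<N$. It has a closed form, is at most $(k+2^{-k-1})/(N+1)$, and is strictly below the earlier bounds whenever $k\ge1$. The bound requires that solutions exist and that ties be broken by a fixed order, but it needs neither convexity nor non-degeneracy. It is attained by a non-degenerate convex problem in $k+1$ variables. Under the same assumptions, we also find the exact worst-case rate of mistakes at every given rate of rejection.**

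## I. Introduction and problem statement

In the scenario approach, [1], a decision is protected against uncertainty by requiring that it be feasible for a set of recorded cases. Each value of an uncertain parameter $\delta$ determines a set $\mathcal X_\delta$ of admissible decisions. Given independent draws $\delta_1,\dots,\delta_N$, the *scenarios*, from an unknown probability $\mathbb P$, one solves

$$
\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to:}\quad x\in\bigcap_{i=1,\dots,N}\mathcal X_{\delta_i}. \tag{1}
$$

The solution is written $x_N^*$. Its reliability on new cases is measured as follows.

*Definition 1 (risk):* For $x\in\mathcal X$, let $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$. ⋆

The risk $V(x_N^*)$ cannot be observed. It is, however, closely tied to the *complexity* $s_N^*$, the least number of scenarios from which the solution can be recovered, [2]–[4]. This led Garatti, Carè and Campi, [5], to a scheme in which (1) is solved repeatedly, for example over a sliding window. Each solution is applied to the next scenario if $s_N^*\le k$ and is rejected otherwise. The probabilities of a mistake and of an acceptance are

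$$
P_k=\mathbb E\big[V(x_N^*)\mathbb 1(s_N^*\le k)\big],\qquad \alpha_k=\mathbb P^N\{s_N^*\le k\}.
$$

For an i.i.d. stream, these are also the long-run frequencies of the two events, as one sees by applying the law of large numbers along each residue class of time modulo $N+1$. The threshold $k=N$ never rejects, so we assume $0\le k\le N-1$ throughout.

### A. Existing results on $P_k$

If the complexity is bounded a priori by $k$, then $\mathbb E[V(x_N^*)]\le k/(N+1)$, [6]. It is shown in [5] that this value fails to bound $P_k$ when the complexity is only checked a posteriori. For non-degenerate convex problems, [5, Theorem 1] gives instead

$$
P_k\le b_{N,k}:=\begin{cases}\displaystyle\min_{k\le\ell\le N}\frac{\binom Nk}{\binom \ell k}\,\frac{(N-\ell)^{N-\ell}}{(N-\ell+1)^{N-\ell+1}}, & k<N/2,\\[3mm] k/N, & k\ge N/2.\end{cases} \tag{2}
$$

The conclusions of [5] raise the question of improving (2).

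The closest later work is by Calafiore, [7]. For ordered decision rules, which include degenerate and non-convex instances of (1), [7, Theorem 1] gives the sharp tail bound

$$
\mathbb P^N\{s_N^*\le k,\ V(x_N^*)>u\}\le\beta(u):=\sum_{i=0}^k\binom Ni u^i(1-u)^{N-i}. \tag{3}
$$

Integration over $u\in(0,1)$ yields

$$
P_k\le\frac{k+1}{N+1}, \tag{4}
$$

which is better than (2) for some $N$ and $k$ and worse for others. Although (3) is sharp for each $u$, no single problem is extremal for all $u$. Thus (3) does not identify the worst value of $P_k$.

### B. The contribution of this paper

We find this worst value, denoted by $R_{N,k}$, over all problems (1) whose solutions exist and are selected by a fixed tie-break order (Theorem 1). It satisfies

$$
\frac k{N+1}<R_{N,k}\le\frac{k+2^{-(k+1)}}{N+1}.
$$

In units of $1/(N+1)$, the margin over $k/(N+1)$ is $1$ in (4), and it is about $1/2$ in (2) when $N\gg k\ge1$. The margin that is actually needed is exponentially small in $k$.

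The value $R_{N,k}$ is attained within the class studied in [5], in every dimension in which a rejection can occur. We also determine the largest $P_k$ compatible with each value of $\alpha_k$. This gives the exact worst-case average cost when rejections have a price (Theorem 2), an issue mentioned but not pursued in [5].

The main tool is a strengthening of (3), in which solutions with risk *below* $u$ are also counted, with a positive weight, while the right-hand side stays the same (Lemma 3).

Section II fixes the setting, Section III contains the results and their proofs, and Section IV gives numerical values. Section V concludes.

## II. Mathematical preliminaries

The set $\mathcal X$, the cost $c$ and the sets $\mathcal X_\delta$ are arbitrary. As usual, complexities and violation indicators are taken to be measurable functions of the scenarios. We write $[n]=\{1,\dots,n\}$.

*Assumption 1 (existence and tie-break):* There is a total order $\preceq$ on $\mathcal X$, with $x\prec x'$ whenever $c(x)<c(x')$, such that the feasible set of every finite list of scenarios, including the empty list, has a least element. This element is the solution. ⋆

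Given $\delta_1,\dots,\delta_n$ and $I\subseteq[n]$, let $x_I$ be the solution obtained from the scenarios indexed by $I$. Adding constraints shrinks the feasible set, so

$$
I\subseteq J\ \Longrightarrow\ x_I\preceq x_J. \tag{5}
$$

*Definition 2 (complexity, [4]):* The complexity $s(J)$ of $J\subseteq[n]$ is the least cardinality of a set $I\subseteq J$ with $x_I=x_J$. We put $s_N^*=s([N])$. ⋆

A *support constraint* is one whose removal changes the solution. A problem is *non-degenerate* if, for every sample size, the support constraints alone almost surely give the solution. By (5), any set that gives the solution contains all the support constraints. For a non-degenerate problem, $s_N^*$ is therefore almost surely their number, which is the definition used in [5].

We call a problem *convex in $d$ variables* if $\mathcal X,\mathcal X_\delta\subseteq\mathbb R^d$ and $c$ are convex, and a unique solution is always obtained by minimizing $c$ and then convex tie-break functions $c_1,c_2,\dots$ in turn. Assumption 1 then holds: order the points lexicographically by $(c,c_1,c_2,\dots)$, and order any remaining ties by their coordinates. The setting of [5] is that of non-degenerate convex problems.

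From now on $N$ and $k$ are fixed, and $m:=N-k\ge1$. The function $\beta$ in (3) decreases strictly from $1$ to $0$ on $[0,1]$, with

$$
\beta'(u)=-m\binom Nk u^k(1-u)^{m-1},\qquad\int_0^1\beta(u)\,du=\frac{k+1}{N+1}. \tag{6}
$$

For $\epsilon\in[0,1]$, define

$$
\Psi(\epsilon)=\frac{k\,\beta(\epsilon)+(m+1)\binom Nk\epsilon^{k+1}(1-\epsilon)^m}{N+1},\qquad
\lambda(\epsilon)=\frac{(m+1)\epsilon-1}{m}.
$$

*Lemma 1:* For $\epsilon\in[0,1]$,

$$
\Psi(\epsilon)=\frac k{N+1}+\binom Nk\int_0^\epsilon u^k(1-u)^{m-1}\big(1-(m+1)u\big)\,du, \tag{7}
$$

$$
\Psi(\epsilon)=\lambda(\epsilon)\beta(\epsilon)+\frac{m+1}m\int_\epsilon^1\beta(u)\,du. \tag{8}
$$

If $k\ge1$, $U$ has density $ku^{k-1}$ on $[0,1]$, and $W=\max\{\epsilon,U\}$, then also

$$
\Psi(\epsilon)=\binom Nk\,\mathbb E\big[W(1-W)^m\big]. \tag{9}
$$

⋆

*Proof:* The expectation in (9) equals $\epsilon^{k+1}(1-\epsilon)^m+\int_\epsilon^1ku^k(1-u)^m\,du$. Using (6) and $(m+1)(k+1)-km=N+1$, one finds that $\Psi$ and the three right-hand sides all equal $k/(N+1)$ at $\epsilon=0$. All four also have derivative $\binom Nk\epsilon^k(1-\epsilon)^{m-1}(1-(m+1)\epsilon)$. ■

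## III. Main results

We first exhibit problems that limit what any bound can achieve. We then show that no problem satisfying Assumption 1 is worse than these.

### A. An impossibility result

*Proposition 1:* For every $\epsilon\in[0,1]$ and $d\ge k+1$, there is a non-degenerate convex problem in $d$ variables with $\alpha_k=\beta(\epsilon)$ and $P_k=\Psi(\epsilon)$. ⋆

The construction mixes two classes of constraints, like the planar example of [2, Section 8] used in [5]. It is a variant of minimax polynomial fitting, cf. [8].

*Proof:* It suffices to treat $d=k+1$, since further variables can be fixed at zero.

Let $\mathcal Q$ be the $k$-dimensional affine space of real polynomials $q(t)$ of degree at most $k$ with $q(2)=1$. Let $a(q)$ be the coefficient of $t^k$, and set

$$
\mathcal X=\{(q,y)\in\mathcal Q\times\mathbb R:\ a(q)\ge0,\ y\ge0\}.
$$

The scenario $\delta=(t,\sigma)$ is uniform on $(0,1)\times(1,2)$. It is called *hard* if $t\le\epsilon$ and *soft* otherwise, and it imposes

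$$
|q(t)|\le\sigma y\quad\text{(hard)},\qquad\qquad |q(t)|\le\sigma\big(y+a(q)\big)\quad\text{(soft)}.
$$

We minimize $y$. Ties are broken by minimizing $a(q)$ and then $\|q\|^2$, the sum of the squared coefficients.

Every feasible set is a polyhedron containing $(q,y)=(1,1)$. The first two criteria are affine and bounded below, and the third is coercive and strictly convex in $q$. Hence the solution exists and is unique. Below we assume that the sampled $t_i$ are distinct, which holds almost surely.

*Step 1: non-degeneracy.* At a fixed $(q,y)\in\mathcal X$, a new constraint holds with equality with probability zero. Indeed, if the factor multiplying $\sigma$ is positive, equality determines $\sigma$ from $t$. If the factor is zero, equality requires $t$ to be a root of $q\ne0$. By independence, it follows that almost surely, for every $I\subseteq[n]$, no constraint outside $I$ is active at $x_I$.

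Let $A$ index the constraints active at $x_{[n]}$. By the above, $x_I=x_{[n]}$ implies $A\subseteq I$. Moreover $x_A=x_{[n]}$, since otherwise a short step from $x_{[n]}$ toward $x_A$ would be feasible and lexicographically better. By (5), $x_I=x_{[n]}$ holds exactly when $A\subseteq I$. Thus $A$ is the set of support constraints, and it gives the solution.

*Step 2: the optimal $y$ is zero if and only if at most $k$ scenarios are hard.* If $k+1$ scenarios are hard, $y=0$ would force $q$ to have $k+1$ roots, which is impossible. If at most $k$ are hard, complete their abscissae with zeros to a list $\tau_1,\dots,\tau_k$, and take

$$
q(t)=\prod_{i=1}^k\frac{t-\tau_i}{2-\tau_i}.
$$

This polynomial vanishes at the hard abscissae and satisfies $|q(t)|\le a(q)$ on $(0,1)$. So $(q,0)$ is feasible.

In particular, a sample with more than $k$ hard scenarios has complexity greater than $k$.

*Step 3: a sample of size $n\ge k$ with at most $k$ hard scenarios has complexity exactly $k$.* Let $(q^*,0)$ be its solution. We have $a(q^*)>0$, since otherwise $q^*$ would have degree less than $k$ and at least $k$ roots. On the other hand, any $j<k$ scenarios admit a feasible point with $y=a(q)=0$, given by the polynomial of degree $j$ in $\mathcal Q$ that vanishes at their abscissae. So the complexity is at least $k$.

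For the reverse inequality, work in the $k$-dimensional slice $y=0$. The points of $\mathcal X$ in this slice that are lexicographically better than $(q^*,0)$ form a convex set $E$. The set $E$ and the $n$ constraint sets have empty intersection. By Helly's theorem, so do at most $k+1$ of these sets. One of them must be $E$, because all the others contain $(q^*,0)$. The remaining constraints, at most $k$ in number, give the solution $(q^*,0)$.

*Step 4: the two probabilities.* By Steps 2 and 3, a sample of size $N$ is accepted exactly when it has at most $k$ hard scenarios. Hence $\alpha_k=\beta(\epsilon)$.

To compute $P_k$ we use the leave-one-out argument of [6]. Draw $N+1$ scenarios. By symmetry, $(N+1)P_k$ is the expected number of support constraints whose removal leaves an accepted sample. Let $Y$ be the number of hard scenarios.

- If $Y\le k$, there are $k$ support constraints, and all of them count.
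- If $Y=k+1$, only the removal of a hard scenario leaves an accepted sample. Each hard scenario is of support by Step 2, so the count is $k+1$.
- If $Y\ge k+2$, the count is zero.

With $\theta=\binom Nk\epsilon^{k+1}(1-\epsilon)^m$, we have $\Pr\{Y\le k\}=\beta(\epsilon)-\theta$ and $(k+1)\Pr\{Y=k+1\}=(N+1)\theta$. Therefore

$$
(N+1)P_k=k\beta(\epsilon)+(m+1)\theta=(N+1)\Psi(\epsilon).
$$

■

### B. The exact bound for $P_k$

By (7), $\Psi$ is largest at $\epsilon_0=1/(N-k+1)$. Proposition 1 therefore rules out every bound below $\Psi(\epsilon_0)$. Our main result is that this value is a valid bound.

*Theorem 1:* Let the scenarios be i.i.d. and $0\le k<N$. Under Assumption 1,

$$
\mathbb E\big[V(x_N^*)\mathbb 1(s_N^*\le k)\big]\le R_{N,k}:=\Psi(\epsilon_0)=\frac{k\,\beta(\epsilon_0)+\binom Nk\epsilon_0^{\,k}(1-\epsilon_0)^{N-k}}{N+1}.
$$

For every $d\ge k+1$, equality holds for a non-degenerate convex problem in $d$ variables. ⋆

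*Proof:* See Section III-D. ■

A convex problem in $d\le k$ variables has complexity at most $d$. It is never rejected, and the classical bound $d/(N+1)$ of [6] applies. In all other dimensions, Theorem 1 shows that knowledge of $d$, of convexity and of non-degeneracy does not improve the worst case.

*Proposition 2:* For $0\le k<N$,

$$
0<(N+1)R_{N,k}-k\le\frac1{(k+1)(k+2)}\prod_{i=1}^k\Big(\frac1i+\frac1{m+1}\Big)\le2^{-(k+1)}, \tag{10}
$$

and both upper bounds are equalities when $N=k+1$. In particular, $R_{N,k}$ is strictly smaller than the bound (4). Moreover, $R_{N,0}=b_{N,0}$, and $R_{N,k}<b_{N,k}$ for $1\le k<N$. ⋆

*Proof:* The integrand in (7) is positive on $(0,\epsilon_0)$, which gives the first inequality. Bounding $(1-u)^{m-1}$ by $1$ gives

$$
(N+1)R_{N,k}-k\le\frac{(N+1)\binom Nk}{(k+1)(k+2)(m+1)^{k+1}}.
$$

Since $(N+1)\binom Nk=(m+1)\prod_{i=1}^k\frac{m+1+i}{i}$, this is the second inequality. The third follows from $m\ge1$ and $\prod_{i=1}^k\frac{i+2}{2i}=(k+1)(k+2)2^{-(k+1)}$. Both steps are exact for $m=1$.

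For $k=0$, both $R_{N,0}$ and $b_{N,0}$ equal $N^N/(N+1)^{N+1}$. For $k\ge N/2$, we have $(N+1)b_{N,k}-k=k/N\ge1/2>2^{-(k+1)}$.

It remains to treat $1\le k<N/2$. Fix $\ell\in\{k,\dots,N\}$ and put

$$
\kappa=\max_{0\le v\le1}v(1-v)^{N-\ell}=\frac{(N-\ell)^{N-\ell}}{(N-\ell+1)^{N-\ell+1}}.
$$

The maximizer is unique, while $W=\max\{\epsilon_0,U\}$ has a positive density on $(\epsilon_0,1)$. So (9) gives

$$
R_{N,k}<\kappa\binom Nk\mathbb E\big[(1-W)^{\ell-k}\big]\le\kappa\binom Nk\mathbb E\big[(1-U)^{\ell-k}\big]=\kappa\binom Nk\Big/\binom\ell k .
$$

Minimizing over $\ell$ completes the proof. ■

For fixed $k$ and $N\to\infty$, the middle bound in (10) tends to $1/(k+2)!$.

### C. Mistakes versus rejections

A user also sees how often solutions are rejected, and may have to pay for each rejection. Both aspects can be treated exactly.

*Theorem 2:* Let the scenarios be i.i.d., let $0\le k<N$, and let Assumption 1 hold.

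(i) We have $P_k\le\Psi\big(\beta^{-1}(\alpha_k)\big)$.

(ii) If a mistake costs $1$ and a rejection costs $\gamma\in[0,1)$, the average cost satisfies

$$
P_k+\gamma(1-\alpha_k)\le\Psi(\epsilon_\gamma)+\gamma\big(1-\beta(\epsilon_\gamma)\big),\qquad\epsilon_\gamma=\frac{1+m\gamma}{m+1}.
$$

For every $d\ge k+1$, non-degenerate convex problems in $d$ variables attain (i) for each prescribed $\alpha_k\in[0,1]$, and attain (ii) for each $\gamma$. ⋆

At $\alpha_k=1$, part (i) gives the classical value $k/(N+1)$. For $\alpha_k>0$, division by $\alpha_k$ gives the exact worst-case proportion of mistakes among the solutions that are applied.

### D. Proof of Theorems 1 and 2

We embed the sample in a large finite population and count its accepted subsamples. The tail bound of [7] is also derived through a finite population. The count in Lemma 2 combines general position with triangularity, a technique that comes from the proofs of the skew two-families theorem, [9], [10], [11]. The step that goes beyond (3) is the thinning in Lemma 3.

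*Lemma 2:* Let $N\le h<n$, and let $\mathcal F_1,\dots,\mathcal F_p$ be disjoint families of $N$-subsets of $[n]$. Suppose that each member $S$ has a distinguished $k$-subset $K(S)$, and that there are sets $T_j\subseteq[n]$ with $|T_j|\le h$, such that

(a) $K(S)\not\subseteq S'$ whenever $S\in\mathcal F_j$, $S'\in\mathcal F_i$ and $i<j$;

(b) $S\setminus K(S)\subseteq T_j$ whenever $S\in\mathcal F_j$.

Then

$$
\sum_{j=1}^p|\mathcal F_j|\le D(n,h):=\sum_{i=0}^k\binom{n-h+i-1}{i}\binom{h+N-i-1}{N-i}.
$$

⋆

*Proof:* We may discard empty families. In variables $z_1,\dots,z_n$, write $z^S=\prod_{i\in S}z_i$ and $\partial_K=\prod_{i\in K}\partial/\partial z_i$. Let $M_j$ be the real span of $\{z^S:S\in\mathcal F_j\}$. The space $M=\bigoplus_jM_j$ has dimension $\sum_j|\mathcal F_j|$.

For an $n\times n$ matrix $G$, let $G(\xi,\eta)$ denote its product with the vector formed by $\xi\in\mathbb R^h$ and $\eta\in\mathbb R^{n-h}$. Define a linear map from $M_j$ to tuples of polynomials in $\xi$ by

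$$
L_{j,G}f=\Big((\partial_{K(S)}f)\big(G(\xi,0)\big)\Big)_{S\in\mathcal F_j}.
$$

For each $j$, some $G$ makes this map injective. Take a permutation matrix that sends the first $h$ coordinates onto a set containing $T_j$. If $f=\sum_Sf_Sz^S$, then the coefficient of $z^{S\setminus K(S)}$ in $\partial_{K(S)}f$ is $f_S$. By (b), this monomial survives the substitution $z=G(\xi,0)$. Hence $L_{j,G}f$ determines every $f_S$.

In monomial bases, the entries of $L_{j,G}$ are polynomials in the entries of $G$. We have just shown that, for each $j$, some minor of order $|\mathcal F_j|$ is a nonzero polynomial. The product of these minors and $\det G$ is then a nonzero polynomial. We can thus fix one invertible $G$ for which all the $L_{j,G}$ are injective.

For $f\in M$, expand $f(G(\xi,\eta))$, which is homogeneous of degree $N$. Let $\pi(f)$ be the sum of its terms of degree at most $k$ in $\eta$. There are $D(n,h)$ monomials of this kind, so it suffices to show that the linear map $\pi$ is injective.

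Suppose that $\pi(f)=0$. Every partial derivative of order $k$ of $f\circ G$ then vanishes at $\eta=0$. Since $G$ is invertible, the chain rule shows that every partial derivative of order $k$ of $f$ vanishes at all points $G(\xi,0)$. If $f\ne0$, write $f=f_1+\dots+f_j$ with $f_i\in M_i$ and $f_j\ne0$. By (a), $\partial_{K(S)}f=\partial_{K(S)}f_j$ for every $S\in\mathcal F_j$. Hence $L_{j,G}f_j=0$, which contradicts injectivity. ■

For $u\in(0,1)$ and $v\in[0,1]$, put

$$
g_u(v)=\begin{cases}1,&v\ge u,\\[1mm] \Big(\dfrac{1-u}{1-v}\Big)^m,&v<u.\end{cases}
$$

*Lemma 3:* Under Assumption 1, for every $u\in(0,1)$,

$$
\mathbb E\big[g_u(V(x_N^*))\,\mathbb 1(s_N^*\le k)\big]\le\beta(u).
$$

⋆

*Proof:* Extend the sample to an infinite i.i.d. sequence. Let $h=\lfloor(1-u)n\rfloor$, with $n$ large enough that $N\le h<n$, and fix a realization of $\delta_1,\dots,\delta_n$.

Let $\mathcal A$ be the family of $N$-subsets $S\subseteq[n]$ with $s(S)\le k$. List their distinct solutions as $x^{(1)}\prec\dots\prec x^{(p)}$, and set

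$$
\mathcal A_j=\{S\in\mathcal A:x_S=x^{(j)}\},\qquad C_j=\{i\in[n]:x^{(j)}\in\mathcal X_{\delta_i}\}.
$$

For $S\in\mathcal A$, take a smallest subset that gives $x_S$ and enlarge it within $S$ to a set $K(S)$ of size $k$. By (5), $x_{K(S)}=x_S$, and $K(S)\subseteq S'$ implies $x_S\preceq x_{S'}$. Thus the families $\mathcal A_j$ satisfy (a). Moreover, for $S\in\mathcal A_j$, the set $S\setminus K(S)$ is an $m$-subset of $C_j$.

We now thin each family so that (b) holds. If $|C_j|\le h$, take $T_j=C_j$ and $\mathcal F_j=\mathcal A_j$. Otherwise, a uniformly chosen $h$-subset of $C_j$ contains a given $m$-subset of $C_j$ with probability $\binom hm/\binom{|C_j|}m$. By averaging, there is an $h$-subset $T_j$ for which

$$
\mathcal F_j:=\{S\in\mathcal A_j:S\setminus K(S)\subseteq T_j\}
$$

contains at least this fraction of $\mathcal A_j$.

Let $\nu_n(S)$ be the number of indices $i\in[n]$ with $x_S\in\mathcal X_{\delta_i}$. Lemma 2 gives

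$$
\sum_{S\in\mathcal A}\min\left\{1,\ \binom hm\Big/\binom{\nu_n(S)}m\right\}\le D(n,h).
$$

This inequality holds for every realization and no longer involves the choices of $K(S)$ and $T_j$. Taking expectations and using symmetry, we obtain

$$
\mathbb E\left[\mathbb 1(s_N^*\le k)\min\left\{1,\ \binom hm\Big/\binom{\nu_n([N])}m\right\}\right]\le\frac{D(n,h)}{\binom nN}. \tag{11}
$$

Let $n\to\infty$. The strong law of large numbers, applied conditionally on $\delta_1,\dots,\delta_N$, gives $\nu_n([N])/n\to1-V(x_N^*)$ almost surely. Since $h/n\to1-u$, the minimum in (11) tends to $g_u(V(x_N^*))$. This includes the case $V(x_N^*)=1$, in which the minimum eventually equals $1$. The right-hand side of (11) tends to

$$
N!\sum_{i=0}^k\frac{u^i}{i!}\,\frac{(1-u)^{N-i}}{(N-i)!}=\beta(u).
$$

Bounded convergence completes the proof. ■

*Proof of Theorems 1 and 2:* Fix $\epsilon\in[0,1)$ and define

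$$
H(v)=\frac{m+1}m\int_\epsilon^1g_u(v)\,du\ \ge0 .
$$

For $v\ge\epsilon$,

$$
H(v)=\frac{m+1}m\Big(v-\epsilon+\frac{1-v}{m+1}\Big)=v-\lambda(\epsilon).
$$

For $v\le\epsilon$,

$$
H(v)=\frac{(1-\epsilon)^{m+1}}{m(1-v)^m}.
$$

The last expression is convex in $v$. At $v=\epsilon$ it has value $\epsilon-\lambda(\epsilon)$ and slope $1$. Hence $H(v)\ge v-\lambda(\epsilon)$ on all of $[0,1]$. By Tonelli's theorem, Lemma 3 and (8),

$$
\begin{aligned}
P_k-\lambda(\epsilon)\alpha_k&\le\mathbb E\big[H(V(x_N^*))\mathbb 1(s_N^*\le k)\big]\\
&\le\frac{m+1}m\int_\epsilon^1\beta(u)\,du=\Psi(\epsilon)-\lambda(\epsilon)\beta(\epsilon).
\end{aligned} \tag{12}
$$

The three bounds follow from three choices of $\epsilon$.

- With $\epsilon=\epsilon_0$ we have $\lambda(\epsilon)=0$, and (12) is Theorem 1.
- With $\epsilon=\beta^{-1}(\alpha_k)$, (12) is Theorem 2(i) for $\alpha_k>0$. If $\alpha_k=0$, then $P_k=0=\Psi(1)$.
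- With $\epsilon=\epsilon_\gamma$ we have $\lambda(\epsilon)=\gamma$, and adding $\gamma$ to both sides gives Theorem 2(ii).

In each case, the problem of Proposition 1 with the same $\epsilon$ gives equality. ■

*Remark 1 (stricter acceptance rules):* Since $H\ge0$, (12) remains true when $P_k$ and $\alpha_k$ refer to any acceptance event contained in $\{s_N^*\le k\}$. The user may therefore replace $s_N^*$ with an upper estimate, such as the size of a subsample found greedily that gives the same solution. Infeasible samples can also be handled. Add to $\mathcal X$ a greatest element that satisfies every constraint, and always reject it.

*Remark 2 (relaxed constraints):* The upper bounds also hold when one minimizes $c(x)+\sum_i\varphi(x,\delta_i)$, where $\varphi\ge0$ and $\mathcal X_\delta=\{x:\varphi(x,\delta)=0\}$. We require that a least minimizer in a fixed total order always exists and is selected. The complexity is now the least size of a subsample that gives the same solution and contains all the violated scenarios. Such a subsample also gives the same optimal value.

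Order the pairs (optimal value, solution) lexicographically. Adding scenarios cannot lower the value, and if the value is unchanged, then the new solution was already a minimizer. So (5) holds for the pairs, and the proof of Lemma 3 applies with pairs in place of solutions.

*Remark 3 (the order is needed):* Theorem 1 does not extend to all the consistent decision maps of [3], [4]. Let $\delta$ be uniform on $\mathbb R/\mathbb Z$. Return the arc $[\delta_i,\delta_i+1/2)$ that contains all the scenarios if there is one, the whole circle if there is none, and the empty set for the empty list. A mistake occurs when the next point falls outside the returned set. For $N=2$, the complexity is $1$ and the risk is $1/2$ almost surely. Thus $P_1=1/2>5/12=R_{2,1}$. A cyclic obstruction to (3) is given in [7, Proposition 2].

## IV. Numerical example

The table compares the exact worst case with the invalid guess $k/(N+1)$ and with the two earlier bounds. Entries are rounded percentages.

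| $N$ | $k$ | $k/(N+1)$ | $R_{N,k}$ | bound (2) | bound (4) |
|---:|---:|---:|---:|---:|---:|
| 2 | 1 | 33.333 | **41.667** | 50.000 | 66.667 |
| 10 | 1 | 9.091 | **10.214** | 13.396 | 18.182 |
| 10 | 4 | 36.364 | **36.388** | 41.667 | 45.455 |
| 100 | 1 | 0.990 | **1.095** | 1.457 | 1.980 |
| 100 | 7 | 6.931 | **6.931** | 7.423 | 7.921 |
| 100 | 40 | 39.604 | **39.604** | 41.431 | 40.594 |

The last row lies in the region $k\approx0.4N$, where [5] observed that (2) departs from its general trend. By (10), the true worst case has no such departure.

The prediction example of [5] uses $N=100$ and $k=7$ to keep the rate of mistakes within $7.5\%$. By Theorem 1 and (10), a window of length $N=93$ suffices, since $(7+2^{-8})/94<0.075$. No window with $7<N\le92$ gives a distribution-free guarantee at this level, since then $R_{N,7}>7/93>0.075$.

For $N=100$ and $k=7$, Theorem 2(i) can be evaluated at $\epsilon=0.05$, $0.07$ and $0.10$. The acceptance rates are about $87.2\%$, $59.9\%$ and $20.6\%$. The corresponding worst-case rates of mistakes are about $6.54\%$, $5.16\%$ and $2.26\%$.

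## V. Conclusions and final remarks

For scenario optimization with i.i.d. data and a fixed tie-break order, we have determined the worst-case average number of mistakes under a complexity threshold, both overall and at each rejection rate. Compared with an a priori bound $k$ on the complexity, checking the complexity after the fact costs at most $2^{-(k+1)}/(N+1)$. Degeneracy and non-convexity cost nothing further.

Two questions are not settled here. One is the exact worst case for consistent decision maps that admit no order, which by Remark 3 can be larger. The other, posed in [5], concerns schemes in which $N$ itself is chosen from the data.
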